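\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\A}{\mathbb{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\q}{\mathbf{q}}
\newenvironment{proofof}[1]{\medskip\noindent{\bf Proof of #1:}}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{A Short Proof that Request-Based Gossiping Avoids Deadlocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In request-based gossiping, the agents of a fixed, connected, undirected network compute the
average of their initial values through pairwise exchanges which they negotiate locally.
Liu, Mou, Morse, Anderson and Yu showed that their deterministic Protocol II generates
repetitively complete gossiping sequences, with a period independent of the agents' values.
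We give a short proof of this theorem: as long as an agent keeps a neighbor waiting, one
nonnegative integer, whose digits are queue positions, decreases at every iteration.
For $n$ agents and maximum degree $d$, the proof gives the explicit period $d^{n+1}+1$.
Its main lemma also recovers the period $n-1$ on trees, and the fact that under their
accelerated Protocol III a round of gossiping takes no more iterations than the network has edges.
\end{abstract}

\section{Introduction}

Distributed averaging is one of the basic tasks of a network of autonomous agents.
There are $n>1$ agents, placed at the vertices of a fixed, simple, undirected, connected graph $\A$.
Agent $i$ starts with a real number $y_i$, can talk only to its neighbors in $\A$, and wishes to learn
$$y_{\rm avg}=\frac1n\sum_{i=1}^n y_i .$$
In a gossiping algorithm this is done by letting disjoint pairs of neighbors repeatedly average
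their values. The pairs may be drawn at random \cite{boyd}. If they are to be chosen
deterministically, something must keep the agents from waiting for one another forever.
A global ordering \cite{mehyar}, a central schedule \cite{pieee}, and a comparison of values
with all neighbors at every iteration \cite[Appendix B]{alex} have each been used for this purpose.

Liu, Mou, Morse, Anderson and Yu \cite{source}, building on \cite{cdc11,cdc12}, combined the
local ordering of \cite{alex} with a queue of neighbors kept by each agent. Their main
correctness result \cite[Theorem 2]{source} says that the sequences generated by the resulting
Protocol II are repetitively complete, with a period that does not depend on the agents'
values.\footnote{Results of \cite{source} are numbered as in its arXiv version.}
Their proof is the only one known to us. It studies the sequence of ``queue leaders'' obtained by
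passing repeatedly from an agent to the first neighbor in its queue, and it has four stages.
Some agent on this sequence must act (Lemma 1 of \cite{source}); the sequence must change within a
bounded time (Lemma 3); if it changes and later recurs, its first agent has made progress
(Lemma 4); and it must recur, by the pigeonhole principle (Proposition 1).
No explicit period is stated for general graphs.

The purpose of this paper is to give a simpler proof. We keep the queue leaders of \cite{source},
and the observation made there that a waiting label moves forward in its queue. What is new is to
read the queue positions along the whole sequence as the digits of a single integer. This integer
drops at every iteration until the neighbor in question is served. Only two consecutive times are
ever compared, and the last three stages above are replaced by one paragraph. The use of a ranking
function of this kind is a standard way of proving termination \cite{floyd}.

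The proof of the main theorem consists of Lemmas \ref{equal} and \ref{active} and
Proposition \ref{round}, and it uses no outside result. The rest of the paper shows that
Lemma \ref{active} also gives the bounds of \cite{source} on the length of a round for trees and
for Protocol III, and with them the convergence rate. For Protocol III on a graph with $m$ edges,
we obtain rounds of length $m$ but period $m+1$, where \cite[Theorem 4]{source} states period $m$.
An example shows that the extra unit is needed when the definition of the period is taken literally.

\section{Gossiping}

Throughout, $m$ is the number of edges of $\A$ and $d$ is its maximum degree.
Agent $i$ holds a {\em gossip variable} $x_i(t)$, $t=0,1,2,\ldots$, with $x_i(0)=y_i$.
Neighbors $i$ and $j$ {\em gossip} at time $t$ by setting
$$x_i(t+1)=x_j(t+1)=\tfrac12\bigl(x_i(t)+x_j(t)\bigr).$$
The pairs which gossip at any one time are disjoint, and all other agents keep their values.
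A sequence of vectors $x(0),x(1),\ldots$ which arises in this way is a {\em gossiping sequence}.

\subsection{Generalized Gossiping}

We recall the terms of \cite{source} in which the theorem is stated.
A {\em neighborhood} is a set of two or more agents which induces a connected subgraph of
$\A$.\footnote{This is how we read the requirement in \cite{source} that the members of a
neighborhood be connected. Our bounds on rounds and on convergence rates do not involve this notion.}
A family of disjoint neighborhoods, possibly empty, determines a {\em primitive gossip matrix}.
This matrix replaces the entries of a vector on each neighborhood by their mean and fixes the
other entries. The graph it {\em induces} is the spanning subgraph of $\A$ formed by the edges
whose two ends lie in the same neighborhood.

\subsection{Gossiping Sequences}

A gossiping sequence is {\em consistent} with primitive gossip matrices $P_1,P_2,\ldots$ if
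$x(t)=P_t\cdots P_1x(0)$ for all $t>0$. It is {\em repetitively complete with period $T$} if these
matrices can be chosen so that the graphs induced by any $T$ consecutive ones have a connected union.

The matrices can be chosen once and for all. Let $\E(t)$ be the spanning subgraph of $\A$
formed by the edges $(i,j)$ with $x_i(t)=x_j(t)$.

\begin{lemma}\label{equal}
Every gossiping sequence is consistent with primitive gossip matrices $P_1,P_2,\ldots$ such that
$P_t$ induces $\E(t)$.
\end{lemma}

\begin{proofof}{Lemma \ref{equal}}
Let $P_t$ average over each connected component of $\E(t)$. It induces $\E(t)$.
Two agents who gossip at time $t-1$ lie in the same component, so $x(t-1)$ and $x(t)$ have the
same sum over each component. Since $x(t)$ is constant on each component, $x(t)=P_tx(t-1)$.
\end{proofof}

\section{Request-Based Gossiping}

Each agent $i$ keeps the labels of its neighbors in a {\em queue} $\q_i(t)$, whose initial order
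is arbitrary. The label at the front is its {\em preferred neighbor} $i^*(t)$.
``Ahead of'' will always mean strictly closer to the front.
At each time an agent {\em serves} some of its neighbors, possibly none. This means that it moves
their labels to the end of its queue, keeping the order among the served labels and among the
unserved ones. The protocol determines who gossips and who is served. We describe the protocols
of \cite{source} by their effect and leave out the messages which implement them.

\subsection{The Corrected Protocol}

\noindent{\bf Protocol II:} At each time $t$, every agent $i$ does the following.
\begin{enumerate}
\item {\bf Request.} If $x_i(t)>x_{i^*(t)}(t)$, it places a request with $i^*(t)$.
\item {\bf Acceptance.} If $x_i(t)<x_{i^*(t)}(t)$ and it has received a request, it accepts the
requester who comes first in $\q_i(t)$. These two agents gossip and serve each other.
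\item {\bf Virtual gossip.} If $x_i(t)=x_{i^*(t)}(t)$, it serves $i^*(t)$.
\end{enumerate}

\begin{theorem}\label{main}
For every connected graph $\A$, all initial values and all initial queues, the gossiping sequence
generated by Protocol II is repetitively complete with period $d^{n+1}+1$.
\end{theorem}

An agent serves a neighbor only if the two gossip or have equal values.
This has two immediate consequences.
\begin{itemize}
\item[(A)] If $i$ serves $j$ at time $t$, then $(i,j)$ is an edge of $\E(t)$ or of $\E(t+1)$.
\item[(B)] If $i^*(t)$ serves $i$ at time $t$, then $i$ serves $i^*(t)$ at time $t$.
\end{itemize}
An agent {\em completes a round} in a time interval if it serves each of its neighbors during that
interval. By (A) and Lemma \ref{equal}, the theorem comes down to a bound on the length of a round.

\begin{proposition}\label{round}
Under Protocol II, every agent completes a round in any $d^{n+1}$ consecutive iterations.
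\end{proposition}

For the proof, fix an agent $a$ and a neighbor $b$ of $a$. At a given time $t$, put
$$v_{-1}=b,\qquad v_0=a,\qquad v_{r+1}=v_r^*(t)\quad (r\ge 0).$$
These agents depend on $t$ and need not be distinct. Call an index $r\geq 0$ {\em active} if,
at time $t$, agent $v_r$ serves $v_{r-1}$ or a label ahead of $v_{r-1}$ in its queue.
In particular, $r$ is active whenever $v_r$ serves its preferred neighbor $v_{r+1}$.

\begin{lemma}\label{active}
Suppose that $a$ does not serve $b$ at time $t$. Then there is a least active index $k$, and
$k\le n$. Agent $v_k$ does not serve $v_{k-1}$, and therefore serves some label $w$ ahead of $v_{k-1}$.
\end{lemma}

\begin{proofof}{Lemma \ref{active}}
There are indices $0\le p<q\le n$ with $v_p=v_q$. Choose $l\in\{p+1,\ldots,q\}$ so that $v_l$ has
the smallest value on the cycle $v_p,\ldots,v_q$. Then
$$x_{v_{l-1}}(t)\ \ge\ x_{v_l}(t)\ \le\ x_{v_{l+1}}(t).$$
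If either inequality is an equality, then $l-1$ or $l$ is active by rule 3. Otherwise $v_{l-1}$
places a request with $v_l$, and $l$ is active by rule 2. So $k$ exists and $k\le n$.

If $k=0$, then $v_k$ does not serve $v_{k-1}$ by hypothesis. If $k>0$ and $v_k$ served $v_{k-1}$,
then $v_{k-1}$ would serve $v_k$ by (B), and $k-1$ would be active.
\end{proofof}

\begin{proofof}{Proposition \ref{round}}
Let $c_r\in\{0,\ldots,d-1\}$ be the number of labels ahead of $v_{r-1}$ in the queue of $v_r$ at
time $t$, and set
$$\Phi(t)=c_0d^{\,n}+c_1d^{\,n-1}+\cdots+c_n ,\qquad\text{so that}\qquad 0\le\Phi(t)<d^{n+1}.$$
Suppose that $a$ does not serve $b$ at time $t$, and take $k$ from Lemma \ref{active}.
Each $r<k$ is inactive, so the queue of $v_r$ is unchanged from its front up to and including
$v_{r-1}$. Hence $v_0,\ldots,v_k$ and $c_0,\ldots,c_{k-1}$ are the same at time $t+1$ as at time $t$.
The next digit $c_k$ decreases, because $v_k$ serves $w$ but not $v_{k-1}$.
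Whatever happens to the later digits, $\Phi(t+1)<\Phi(t)$.
This cannot occur $d^{n+1}$ times in a row, so $a$ serves $b$ in any $d^{n+1}$ consecutive iterations.
\end{proofof}

\begin{proofof}{Theorem \ref{main}}
By Proposition \ref{round} and (A), the union of $\E(t),\ldots,\E(t+d^{n+1})$ is the connected
graph $\A$ for every $t$. Now apply Lemma \ref{equal}.
\end{proofof}

This completes the proof of the main theorem. On a tree, Lemma \ref{active} also gives the
sharper bound of \cite[Theorem 3]{source}.

\begin{theorem}\label{tree}
Let $\A$ be a tree. Under Protocol II, every agent completes a round in any $n-1$ consecutive
iterations, and the gossiping sequence is repetitively complete with period $n-1$.
\end{theorem}

The idea is to count the labels $w$ which Lemma \ref{active} can produce. A label which has been
moved behind $j$ stays behind $j$ until $j$ is served. We will use this in the following form.
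\begin{itemize}
\item[(C)] Suppose that $i$ does not serve $j$ during $[s,t)$. Then no label which is at or ahead
of $j$ in $\q_i(t)$ is served by $i$ during $[s,t)$.
\end{itemize}

\begin{proofof}{Theorem \ref{tree}}
Let $I$ be an interval of times at which $a$ does not serve $b$. For each time in $I$, choose $k$
and $w$ as in Lemma \ref{active}. The walk $v_0,\ldots,v_k,w$ never reverses a step. Indeed
$w\ne v_{k-1}$; and $v_{r+1}=v_{r-1}$ with $1\le r<k$ would force $v_{k+1}=v_{k-1}$, leaving no
label ahead of $v_{k-1}$. So the walk is the unique path from $a$ to $w$. It follows that
$w\ne a$. Also $w\ne b$, since otherwise $k=0$ and $w=v_{k-1}$.

Suppose that two times $s<t$ in $I$ give the same $w$, and hence the same path. We claim that for
$0\le r\le k$, agent $v_r$ does not serve $v_{r-1}$ during $[s,t)$. This holds for $r=0$.
If it holds for some $r<k$, then by (C) agent $v_r$ does not serve $v_{r+1}$ during $[s,t)$.
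Thus $v_{r+1}$, which is its preferred neighbor at time $s$, remains so throughout, and (B) gives
the claim for $r+1$. The claim for $r=k$ and (C) show that $v_k$ does not serve $w$ at time $s$,
a contradiction. Hence $|I|\le n-2$, which is the statement about rounds.

Now fix an edge $(i,j)$ and a time $t\ge0$. Each of $i$ and $j$ serves the other at one of the
times $t,\ldots,t+n-2$. If one of them does so later than $t$, then by (A) the edge lies in one of
$\E(t+1),\ldots,\E(t+n-1)$. If both do so at time $t$, then either they gossip, or both follow
rule 3 and keep their common value. In both cases the edge lies in $\E(t+1)$.
Lemma \ref{equal} gives the period $n-1$.
\end{proofof}

\subsection{The Accelerated Protocol}

\noindent{\bf Protocol III:} Rules 1 and 2 are unchanged, and rule 3 is replaced by the following.
\begin{enumerate}
\item[$3'$.] If $x_i(t)=x_{i^*(t)}(t)$, then $i$ and $i^*(t)$ serve each other.
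\end{enumerate}
This is the rule of \cite{source} by which an agent moves all of its ``receivers'' of equal value
to the end of its queue. Facts (A), (B), (C) and Lemma \ref{active} hold for the same reasons as
before. In addition, service is now always mutual.

\begin{theorem}\label{fast}
Let $\A$ be any connected graph. Under Protocol III, every agent completes a round in any $m$
consecutive iterations, and the gossiping sequence is repetitively complete with period $m+1$.
\end{theorem}

The bound on rounds is from \cite{cdc11} and \cite[Proposition 2]{source}. As in that work, the
point is that each iteration uses a new edge. Here Lemma \ref{active} takes the place of
\cite[Lemma 6]{source}.

\begin{proofof}{Theorem \ref{fast}}
Let $I$ be an interval of times, beginning at $s$, at which $a$ does not serve $b$, and let
$t\in I$. Call an edge {\em fresh} if its ends do not serve each other during $[s,t)$.
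The edge $(v_{-1},v_0)$ is fresh. By (C), so in turn is every edge of the walk
$v_0,\ldots,v_k,w$ given by Lemma \ref{active} at time $t$. Thus each time in $I$ uses an edge
$(v_k,w)$, other than $(a,b)$, which was not used earlier in $I$. Hence $|I|\le m-1$.
The period $m+1$ follows from (A) and Lemma \ref{equal}.
\end{proofof}

The period $m$ stated in \cite[Theorem 4]{source} is obtained by crediting each virtual gossip to
the iteration in which it occurs, even when it shares an agent with an actual gossip. With that
convention, period $m$ follows at once from the first assertion of Theorem \ref{fast}.
If the neighborhoods of a primitive gossip matrix must be disjoint, as its definition requires,
then period $m$ can fail. Take the path with edges $(1,2)$ and $(2,3)$, and let $x(0)=(0,0,2)$ and
$\q_2(0)=(3,1)$. At time $0$, agent $2$ gossips with agent $3$ and serves both neighbors, so
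$\q_2(1)=(3,1)$. No request is placed at time $1$. Thus $x(1)=x(2)=(0,1,1)$, and in any consistent
sequence agent $1$ lies in no neighborhood of $P_1$ or $P_2$. The period therefore exceeds $m=2$.

\subsection{Convergence Rate}

Exponential convergence follows from repetitive completeness \cite{pieee}. It can also be read off
directly from the length of a round, and we include the argument to keep the paper self-contained.
The function
$$V(t)=\sum_{i<j}|x_i(t)-x_j(t)|$$
and the estimate below are those of Mehyar et al.\ \cite{mehyar}, which \cite{source} applies to
Protocol III.

\begin{proposition}\label{rate}
Let $T=d^{n+1}$ for Protocol II, $T=n-1$ for Protocol II on a tree, and $T=m$ for Protocol III.
In each case $V$ is nonincreasing and
$$V(t+T)\le\Bigl(1-\frac4{n^2}\Bigr)V(t),\qquad t\ge0 .$$
Consequently every $x_i(t)$ converges to $y_{\rm avg}$ exponentially fast.
\end{proposition}

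\begin{proofof}{Proposition \ref{rate}}
Carry out simultaneous gossips one at a time. A gossip between $i$ and $j$ removes the term
$|x_i-x_j|$ from $V$, and by the triangle inequality it does not increase $|x_h-x_i|+|x_h-x_j|$
for any other agent $h$. The two agents together travel a distance $|x_i-x_j|$. Thus over any time
interval, $V$ decreases by at least the total distance traveled by all agents.

Let $J_i$ be the smallest interval containing $x_i(t),\ldots,x_i(t+T)$. Every agent completes a
round during $[t,t+T)$, so by (A) the intervals of any two neighbors meet. Since $\A$ is connected,
the union of the $J_i$ is an interval. Its length is at least $R=\max_ix_i(t)-\min_ix_i(t)$, and so
$V(t)-V(t+T)\ge R$. On the other hand, the gap between the $h$th and $(h+1)$st smallest values is
counted $h(n-h)\le n^2/4$ times in $V(t)$, so $V(t)\le n^2R/4$. This proves the inequality.
Finally, gossiping preserves the average, so $|x_i(t)-y_{\rm avg}|\le V(t)/n$.
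\end{proofof}

\section{Concluding Remarks}

Protocol II avoids deadlocks because, for as long as a neighbor is kept waiting, the queue
positions along the sequence of queue leaders decrease lexicographically. The agents' values enter
this argument only through the choice of a smallest value on a cycle. The bounds on rounds would
therefore hold even if the values were changed arbitrarily between iterations. We do not claim
that $d^{n+1}$ is close to the true worst case. The question raised in \cite{source}, of finding
the tight period for Protocol II on general graphs, is not settled here.

\begin{thebibliography}{9}

\bibitem{boyd}
S. Boyd, A. Ghosh, B. Prabhakar, and D. Shah.
Randomized gossip algorithms.
{\em IEEE Transactions on Information Theory}, 52(6):2508--2530, 2006.

\bibitem{mehyar}
M. Mehyar, D. Spanos, J. Pongsajapan, S. H. Low, and R. M. Murray.
Asynchronous distributed averaging on communication networks.
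{\em IEEE/ACM Transactions on Networking}, 15(3):512--520, 2007.

\bibitem{pieee}
J. Liu, S. Mou, A. S. Morse, B. D. O. Anderson, and C. Yu.
Deterministic gossiping.
{\em Proceedings of the IEEE}, 99(9):1505--1524, 2011.

\bibitem{alex}
A. Olshevsky.
{\em Efficient Information Aggregation Strategies for Distributed Control and Signal Processing}.
PhD thesis, Massachusetts Institute of Technology, 2010. arXiv:1009.6036.

\bibitem{source}
J. Liu, S. Mou, A. S. Morse, B. D. O. Anderson, and C. Yu.
Request-based gossiping without deadlocks.
arXiv:1612.08463, 2016. Journal version in {\em Automatica}, 2018.

\bibitem{cdc11}
J. Liu, S. Mou, A. S. Morse, B. D. O. Anderson, and C. Yu.
Request-based gossiping.
In {\em Proceedings of the 50th IEEE Conference on Decision and Control}, 2011.

\bibitem{cdc12}
J. Liu and A. S. Morse.
Revisiting request-based gossiping: the effects of queue updates on convergence time.
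In {\em Proceedings of the 51st IEEE Conference on Decision and Control}, 2012.

\bibitem{floyd}
R. W. Floyd.
Assigning meanings to programs.
In {\em Proceedings of Symposia in Applied Mathematics}, volume 19, pages 19--32.
American Mathematical Society, 1967.

\end{thebibliography}

\end{document}
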